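# SHORT PROOFS OF TWO THEOREMS ON THE ALGEBRAIC DIFFERENCE OF CLOSED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Ernst and Théra proved that, in a reflexive Banach space, a closed convex set $C_1$ without lines is well-positioned exactly when $C_1-C_2$ is closed for all closed convex sets $C_2$ with $C_1^\infty\cap C_2^\infty=\{0\}$. We give a short proof using only the basic principles of functional analysis. Its necessity part is valid in every normed space. We also prove their instability theorem by one construction, under weaker hypotheses. In any Banach space, if two closed convex sets have no common line direction, do not drift apart at infinity, and their difference is not the whole space, then they have arbitrarily small uniform perturbations whose difference is not closed. Their strict separation theorem is recovered as an application.

## 1. INTRODUCTION AND NOTATIONS

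Two unbounded closed convex sets can have a non-closed difference, even in the plane. Dieudonné [7] showed that this cannot happen when one of the sets is locally compact and their recession cones meet only at the origin. In reflexive Banach spaces, Adly, Ernst and Théra [3] found the exact substitute for local compactness. A closed convex set $C_1$ containing no lines has a closed difference with every closed convex $C_2$ satisfying $C_1^\infty\cap C_2^\infty=\{0\}$ if and only if it is *well-positioned* [3, Theorem 2.1].

Our first aim is a short proof of this theorem. The difficulty lies in the necessity. In [3], the authors characterize well-positioned sets through convex hulls of normalized vectors, and then show that a line-free set which is not well-positioned has an unbounded affine section containing no half-line. To this section they apply a theorem from [1, 6] on functionals which do not attain their supremum.

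None of these three results is needed here. The set $C_2$ is given by a formula,
$$C_2=\{y\in Y: f(y)\ge m+e^{-g(y)}\},$$
modelled on the textbook example of an exponential curve and its asymptote. From [3] we keep the plan of passing to a separable subspace $Y$ and using there a functional $f$ of the kind introduced by Klee [9]. Both steps are proved below in a few lines. The functional $g$ comes from the uniform boundedness principle.

Our second aim concerns stability. We say that $C_1$ and $C_2$ *drift apart at infinity* if
$$\lim_{r\to\infty}\mathrm d(C_1\setminus r\mathbb B_X,\ C_2\setminus r\mathbb B_X)=\infty. \tag{1.1}$$
*Uniform perturbations* of size $\varepsilon$ are closed convex sets $C_{1,\varepsilon}$, $C_{2,\varepsilon}$ such that
$$C_{i,\varepsilon}\subseteq C_i+\varepsilon\mathbb B_X,\qquad C_i\subseteq C_{i,\varepsilon}+\varepsilon\mathbb B_X\qquad(i=1,2). \tag{1.2}$$
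Consider two line-free closed convex sets in a reflexive space, with a closed and proper difference. By [3, Theorem 3.1], if (1.1) fails, then arbitrarily small uniform perturbations can destroy the closedness of the difference. The proof in [3] treats three cases by three different constructions, and uses Troyanski's renorming theorem and a nonseparable variant of Klee's theorem. We use a single construction, based on the open mapping theorem. It works in every Banach space, and the sets may contain lines as long as they share no line direction.

Among later works, Marinacci and Montrucchio [10] study the larger class of finitely well-positioned sets, and Phung [11] gives separation criteria in terms of barrier cones. Grzybowski and Przybycień [8] prove a closedness criterion for weakly narrow sets in reflexive spaces. They also construct, in each infinite-dimensional Banach space, two closed convex sets with trivial recession cones and a non-closed sum. For the necessity part of the first theorem, and for the instability theorem, the only earlier proofs we know are those of [3].

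Sections 2 and 3 treat the two theorems. The one auxiliary lemma, which only Section 3 requires, is proved in Section 4. Section 5 deals with strict separation. Our theorems carry the same numbers as their counterparts in [3].

Throughout, $X$ is a real normed space with dual $X^*$, and the convex sets in our statements are nonempty. We use the following notations:

i) $|\cdot|$ and $|\cdot|_*$ are the norms of $X$ and $X^*$, with closed unit balls $\mathbb B_X$ and $\mathbb B_{X^*}$;

ii) $\mathrm d(A,B)=\inf\{|a-b|:a\in A,\ b\in B\}$, where $\inf\emptyset=+\infty$, and $\mathrm d(x,B)=\mathrm d(\{x\},B)$;

iii) $C^\infty=\{w: x+\lambda w\in C \text{ for all } x\in C,\ \lambda>0\}$ is the recession cone of a closed convex set $C$, and $l(C)=C^\infty\cap(-C^\infty)$;

iv) $t^+=\max(t,0)$, and $\rightharpoonup$ stands for weak convergence.

For a closed convex set $C$ we have the standard implication
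$$x_n\in C,\quad 0<t_n\to0,\quad t_nx_n\rightharpoonup w\quad\Longrightarrow\quad w\in C^\infty. \tag{1.3}$$
Indeed, for $x\in C$ and $\lambda>0$, the points $(1-\lambda t_n)x+\lambda t_nx_n$ eventually lie in $C$ and converge weakly to $x+\lambda w$.

## 2. WELL-POSITIONED SETS AND CLOSED DIFFERENCES

Following [2], a set $C$ is *well-positioned* if there are $x_0\in X$ and $g\in X^*$ with $g(x-x_0)\ge|x-x_0|$ on $C$. As noted in [3], it is equivalent to ask for $g\in X^*$ and $a\in\mathbb R$ such that
$$|x|\le g(x)+a\qquad\text{for all }x\in C. \tag{2.1}$$

Let us check this. The definition gives (2.1) with $a=|x_0|-g(x_0)$. Conversely, assume (2.1) and $X\neq\{0\}$. We may take $g\ne0$, since otherwise $C$ is bounded and any $g$ works with a suitable $a$. After multiplying $g$ and $a$ by a large constant, we have $|g|_*>1$. Some $x_0$ then satisfies $-g(x_0)\ge|x_0|+a$, so that $g(x-x_0)\ge|x|+|x_0|\ge|x-x_0|$ on $C$.

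**Theorem 2.1.** *For a closed convex set $C_1$ without lines in a reflexive Banach space $X$, the following are equivalent:*

i) *$C_1$ is well-positioned;*

ii) *$C_1-C_2$ is closed whenever $C_2$ is closed, convex and satisfies $C_1^\infty\cap C_2^\infty=\{0\}$.*

*The implication* ii) $\Rightarrow$ i) *holds in every normed space.*

*Proof of Theorem 2.1:* i) $\Rightarrow$ ii). This is the usual recession argument, as in [3]. Let $x_n\in C_1$, $y_n\in C_2$ and $x_n-y_n\to z$. If $\{x_n\}$ is unbounded, then along a subsequence $|x_n|\to\infty$ and $x_n/|x_n|\rightharpoonup w$. Hence also $y_n/|x_n|\rightharpoonup w$, and (1.3) gives $w\in C_1^\infty\cap C_2^\infty=\{0\}$. But (2.1) gives $g(w)\ge1$, a contradiction.

So $\{x_n\}$ is bounded. Along a subsequence, $x_n\rightharpoonup x\in C_1$ and $y_n\rightharpoonup x-z\in C_2$. Thus $z\in C_1-C_2$.

ii) $\Rightarrow$ i). Let $X$ be any normed space, and suppose that $C_1$ is not well-positioned. After a translation, $0\in C_1$.

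*Step 1: the subspace $Y$.* For each $n\ge1$, the weak\* compact sets
$$\{g\in n\mathbb B_{X^*}: |x|\le g(x)+n\},\qquad x\in C_1,$$
have empty intersection. The same is therefore true when $x$ ranges over some finite set $F_n\subseteq C_1$. Let $Y$ be the closed linear span of $\bigcup_nF_n$, and put $K=C_1\cap Y$. Then $Y$ is separable and, since $K$ contains every $F_n$, no inequality (2.1) holds on $K$. In particular $Y\ne\{0\}$, and $K\ne Y$ because $K$ contains no lines.

*Step 2: the functional $f$.* By the Hahn–Banach theorem, each point of $Y\setminus K$ lies in an open half-space $\{h>1\}$, where $h\in X^*$ and $h\le1$ on $C_1$. By separability, countably many of these half-spaces cover $Y\setminus K$. We obtain functionals $h_n$, each nonzero on $Y$, with
$$K=\{y\in Y: h_n(y)\le1\text{ for all }n\ge1\}.$$
Put $f=\sum_n c_nh_n$, where $c_n>0$ and $\sum_n c_n(1+|h_n|_*)\le1$. Halving $c_1$ if necessary, we ensure that $f$ is nonzero on $Y$. Then $m:=\sup_Kf\le1$, and
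$$w\in C_1^\infty\cap Y,\quad f(w)\ge0\quad\Longrightarrow\quad w=0. \tag{2.2}$$
Indeed, $\mathbb R_+w\subseteq K$ gives $h_n(w)\le0$ for all $n$. So $f(w)\geq 0$ forces $h_n(w)=0$ for all $n$, whence $\mathbb Rw\subseteq K$.

*Step 3: the functional $g$.* The slice $S=\{x\in K: f(x)\ge-1\}$ contains $x/(2-f(x))$ for every $x\in K$. If $S\subseteq R\,\mathbb B_X$, then $|x|\le R(2-f(x))$ on $K$, contrary to Step 1. So $S$ is unbounded, and the uniform boundedness principle provides $g\in X^*$ with $\sup_Sg=+\infty$.

Take $a_n\in K$ with $f(a_n)\to m$. Then take $s_n\in S$ such that $x_n=(1-\frac1n)a_n+\frac1ns_n$ satisfies $g(x_n)\ge n$. As $|f(s_n)|\le1$, we have
$$x_n\in K,\qquad f(x_n)\to m,\qquad g(x_n)\to+\infty. \tag{2.3}$$

*Step 4: the set $C_2$.* The set
$$C_2=\{y\in Y: f(y)\ge m+e^{-g(y)}\} \tag{2.4}$$
is closed, convex and disjoint from $C_1$. By (2.3),
$$u\in Y,\quad f(u)>0\quad\Longrightarrow\quad x_n+u\in C_2\ \text{ for all large }n. \tag{2.5}$$
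Hence $C_2$ is nonempty, and $-u\in C_1-C_2$ for every such $u$. These vectors can be arbitrarily small, while $0\notin C_1-C_2$. So $C_1-C_2$ is not closed.

Finally, every $w\in C_2^\infty$ lies in $Y$ and satisfies $f(w)\ge0$, because $f$ is bounded below on $C_2$. By (2.2), $C_1^\infty\cap C_2^\infty=\{0\}$, and ii) fails. $\square$

## 3. INSTABILITY OF CLOSEDNESS UNDER UNIFORM PERTURBATIONS

The distance in (1.1) is nondecreasing in $r$. Thus (1.1) fails exactly when this distance stays bounded, that is, when there are $d<\infty$ and sequences with
$$a_n\in C_1,\qquad b_n\in C_2,\qquad |a_n|\to\infty,\qquad |a_n-b_n|\le d. \tag{3.1}$$

**Theorem 3.1.** *Let $C_1$, $C_2$ be closed convex subsets of a Banach space $X$, with $l(C_1)\cap l(C_2)=\{0\}$ and $C_1-C_2\ne X$. If* (1.1) *fails, then for each $\varepsilon>0$ some pair of closed convex sets $C_{1,\varepsilon}$, $C_{2,\varepsilon}$ satisfying* (1.2) *has a non-closed difference.*

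*Idea of the construction and proof of Theorem 3.1:* As in [3], we start from a functional $f$ bounded above on $C_1-C_2$, and arrange that it does not attain its supremum on the perturbed difference. To do so, we thicken both sets and cut them along two convex surfaces lying on opposite sides of $\ker f$. These surfaces come arbitrarily close to each other without meeting.

If $C_1-C_2$ is not closed, take $C_{i,\varepsilon}=C_i$. Otherwise the Hahn–Banach theorem gives a nonzero $f\in X^*$ bounded above on $C_1$ and below on $C_2$. Multiplying the norm by a constant, we may assume $\varepsilon=4$. Multiplying $f$ by a positive constant, we find $v$ with $|v|=f(v)=1$. Neither the hypotheses nor the conclusion change when the two sets are translated independently, so we may also assume
$$0\in C_1\cap C_2,\qquad f\le1\ \text{ on }C_1,\qquad f\ge-1\ \text{ on }C_2. \tag{3.2}$$

• *A sequence in the hyperplane $H=\ker f$.*

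Let $p_i(x)=\inf\{t>0: x\in t(C_i+\mathbb B_X)\}$. This gauge is sublinear and $0\le p_i\le|\cdot|$, so it is $1$-Lipschitz. We have $p_i\le1$ on $C_i$, and $p_i(x)\le1$ implies $\mathrm d(x,C_i)\le1$. By (1.3), $p_i(w)=0$ implies $w\in C_i^\infty$. Therefore $p=\max(p_1,p_2)$ satisfies $p(w)=p(-w)=0$ only for $w=0$.

By (3.1) and (3.2), $p(a_n)\le1+d$ and $-1-d|f|_*\le f(a_n)\le1$. So $p$ is bounded on the unbounded sequence $\{a_n-f(a_n)v\}$ of $H$. Lemma 4.1 (Section 4) now provides points $z_0=0,z_1,z_2,\dots$ of $H$ such that
$$p(z_k-z_n)\le2^{-n}\quad\text{for }0\le n\le k, \tag{3.3}$$
$$\text{no }x\in H\text{ satisfies }p(x-z_n)\le2^{-n}\text{ for all }n\ge1. \tag{3.4}$$

• *Definition of the perturbations.*

For $i=1,2$ and $x\in X$, put
$$\varphi_i(x)=\sum_{n\ge1}\frac{\big(p_i(x-z_n)-2^{-n}\big)^+}{2^{n+1}(1+|z_n|)}.$$
The $n$-th term is nonnegative, convex and $2^{-n-1}$-Lipschitz. It is at most $2^{-n-1}$ when $p_i(x)\le1$, since then $p_i(x-z_n)\le1+|z_n|$. Hence $\varphi_i$ is finite, nonnegative, convex and $\frac12$-Lipschitz. By (3.3), $p_i(z_k)\le1$ and the first $k$ terms vanish at $z_k$. Consequently
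$$\varphi_i\le\tfrac12\ \text{ on }C_i,\qquad \varphi_i(z_k)\le2^{-k-1}. \tag{3.5}$$
Define the closed convex sets
$$C_{1,\varepsilon}=\{x:\ \mathrm d(x,C_1)\le3,\ \ f(x)\le-\varphi_1(x)\},$$
$$C_{2,\varepsilon}=\{x:\ \mathrm d(x,C_2)\le3,\ \ f(x)\ge\varphi_2(x)\}.$$

• *Verification of* (1.2).

Clearly $C_{i,\varepsilon}\subseteq C_i+4\mathbb B_X$. For $x\in C_1$, relations (3.2) and (3.5) give
$$f(x-3v)\le-2,\qquad \varphi_1(x-3v)\le\tfrac12+\tfrac32=2.$$
So $C_1-3v\subseteq C_{1,\varepsilon}$. In the same way $C_2+3v\subseteq C_{2,\varepsilon}$, and (1.2) follows.

• *The perturbed difference is not closed.*

The points $z_k\pm2^{-k}v$ are within distance $2$ of both $C_1$ and $C_2$, and (3.5) gives $\varphi_i(z_k\pm2^{-k}v)\le2^{-k}$. Therefore
$$z_k-2^{-k}v\in C_{1,\varepsilon},\qquad z_k+2^{-k}v\in C_{2,\varepsilon},$$
and $0$ is in the closure of $C_{1,\varepsilon}-C_{2,\varepsilon}$.

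A point $x$ common to both sets would satisfy
$$0\le\varphi_2(x)\le f(x)\le-\varphi_1(x)\le0.$$
Then $x\in H$ and every term of $\varphi_1(x)$ and $\varphi_2(x)$ vanishes, contrary to (3.4). Hence $0\notin C_{1,\varepsilon}-C_{2,\varepsilon}$. $\square$

In a reflexive space the converse is immediate, as observed in [3]. If no sequences (3.1) exist for $C_1,C_2$, then none exist for their uniform perturbations. So if $x_n\in C_{1,\varepsilon}$, $y_n\in C_{2,\varepsilon}$ and $x_n-y_n\to z$, the sequence $\{x_n\}$ is bounded, and weak compactness gives $z\in C_{1,\varepsilon}-C_{2,\varepsilon}$.

## 4. PROOF OF THE TECHNICAL LEMMA

A strictly weaker norm on a Banach space is never complete. The next lemma is a version of this classical fact for asymmetric norms. Its proof turns on whether $p(-u)$ is dominated by a multiple of $p(u)$. The same alternative underlies the index of symmetry of Bachir and Flores [5], which Bachir [4] applied to the Baire property.

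**Lemma 4.1.** *Let $p$ be a sublinear function on a Banach space $H$, with $0\le p\le|\cdot|$, such that $p(w)=p(-w)=0$ only for $w=0$. If $p$ is bounded on some unbounded subset of $H$, then there are points $z_0=0,z_1,z_2,\dots$ of $H$ satisfying* (3.3) *and* (3.4).

*Proof of Lemma 4.1:* Suppose that there are no such points. Let $\{u_k\}_{k\ge1}$ be any sequence in $H$ with $p(u_k)\le2^{-k}$. Its partial sums $z_n=u_1+\dots+u_n$, with $z_0=0$, satisfy (3.3). So there is $x\in H$ with
$$p(x-z_n)\le2^{-n}\qquad\text{for all }n\ge1. \tag{4.1}$$
Since $-u_n=z_{n-1}+(x-z_n)-x$, we get $p(-u_n)\le2+p(-x)$ for all $n$.

It follows that $M=\sup\{p(-u):p(u)\le1\}$ is finite, for otherwise we could have chosen the $u_k$ with $p(-u_k)\ge k$. By homogeneity, $p(-u)\le Mp(u)$ on $H$. The norm $q(u)=p(u)+p(-u)$ therefore satisfies
$$p\le q\le(1+M)p,\qquad q\le2|\cdot|.$$

By (4.1), every series with $q(u_k)\le2^{-k}$ converges for the norm $q$. Thus $(H,q)$ is complete, and the open mapping theorem gives a constant $c$ with $|\cdot|\le cq\le c(1+M)p$. Every set on which $p$ is bounded is then bounded, a contradiction. $\square$

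## 5. APPLICATION: STRICT SEPARATION

Two sets are *strictly separated* if there are $h\in X^*$ and $t\in\mathbb R$ such that $h<t$ on one of them and $h>t$ on the other. The construction of Section 2 also yields [3, Theorem 5.1].

**Theorem 5.1.** *For a closed convex set $C_1$ without lines in a reflexive Banach space $X$, the following are equivalent:*

i) *$C_1$ is well-positioned;*

ii) *$C_1$ is strictly separated from each closed convex set $D$ such that*
$$C_1\cap D=\emptyset,\qquad C_1^\infty\cap D^\infty=\{0\}. \tag{5.1}$$

*The implication* ii) $\Rightarrow$ i) *holds in every normed space.*

*Proof of Theorem 5.1:* i) $\Rightarrow$ ii). The convex set $C_1-D$ misses the origin, and it is closed by Theorem 2.1. The Hahn–Banach theorem gives $h\in X^*$ with $\sup_{C_1}h<\inf_Dh$.

ii) $\Rightarrow$ i). Suppose that $C_1$ is not well-positioned. Assume $0\in C_1$, and take $Y$, $K$, $f$, $m$ and $x_n$ from the proof of Theorem 2.1. If $f$ attains the value $m$ on $K$, let $D$ be the set (2.4). Otherwise let $D=\{y\in Y:f(y)\ge m\}$.

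In both cases $D$ is disjoint from $C_1$, and (5.1) holds by (2.2). Moreover, $f(z)=m$ for some $z\in K\cup D$. Since $D$ contains the set (2.4), relation (2.5) holds for $D$, and in particular $\inf_Df=m$.

Assume that $h<t$ on $C_1$ and $h>t$ on $D$. Whenever $u\in Y$ and $f(u)>0$, relation (2.5) gives
$$h(u)=h(x_n+u)-h(x_n)>0$$
for large $n$. Hence $h=\alpha f$ on $Y$ for some $\alpha>0$. But then
$$\alpha m=\sup_Kh\le t\le\inf_Dh=\alpha m.$$
So $h(z)=t$, which is impossible for a point of $C_1\cup D$. $\square$
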